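\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Discrete Wasserstein Barycenters from Prices:\\
A Short Proof of Non-Mass-Splitting and Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderes, Borgwardt and Miller proved two structure theorems for Wasserstein barycenters of finitely supported measures. Every barycenter is carried optimally onto each marginal by the gradient of a convex function, and these functions average to $|x|^2/2$ on its support. In addition, some barycenter is sparse. We give a short proof of both theorems at full strength, starting from the definitions.

We put a price on each atom and let each point of space choose its cheapest atom in every marginal. Whatever the prices are, there are no ties at a point where the total cost is least. If the prices make this least cost as large as possible, then all barycenters are supported on such points, and the choices are the optimal maps. The proof needs no gluing of couplings, no strict complementary slackness and no quoted duality theorem.
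\end{abstract}

\section{Introduction}

Wasserstein barycenters are a standard way of averaging distributions in statistics, economics and imaging. Write $\mathcal P^2(\R^d)$ for the probability measures on $\R^d$ with finite second moment, and $W_2(P,Q)^2$ for the infimum of $E|X-Y|^2$ over random pairs with $X\sim P$ and $Y\sim Q$. A \emph{barycenter} of $P_1,\dots,P_N$ is a minimizer of
\begin{equation}\label{F}
F(P)=\sum_{i=1}^N W_2(P,P_i)^2,\qquad P\in\mathcal P^2(\R^d).
\end{equation}
The general theory is due to Agueh and Carlier \cite{AC}. For finitely supported marginals, Anderes, Borgwardt and Miller \cite{ABM} proved the non-mass-splitting theorem and the sparsity theorem restated below as Theorems \ref{maps} and \ref{sparse}.

The proof in \cite{ABM} first glues couplings to confine all barycenters to a finite set. It then sets up a linear program on that set and excludes mass splitting by an exchange argument. To make the convex potentials differentiable, it selects a special dual solution by the strict complementary slackness theorem. Sparsity comes from a second linear program and an inductive translation between the two.

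Later treatments shorten parts of this. Once \eqref{F} is known to be equivalent to a multi-marginal transport problem, which is the gluing step, sparsity follows by taking an optimal vertex; see \cite[Section 2.2]{AB}, \cite[Theorem 1]{FP} and \cite[Corollary 12.21]{Pey}. Non-splitting follows because distinct tuples in an optimal plan have distinct means \cite[Section 2]{vL}. These arguments do not construct the potentials of Theorem \ref{maps}. The potentials can instead be extracted from the infinite-dimensional duality theory of \cite{AC}, together with the observation made there (Proposition 3.8 and the remark after it) that they are differentiable wherever their average touches its quadratic majorant.

In this paper we choose the dual variables first, by maximizing a minimum of finitely many affine functions. One inequality then locates all barycenters and all optimal couplings, so nothing has to be glued. A three-line lemma, valid for \emph{every} choice of the dual variables, gives non-splitting and differentiability at once. It replaces both the rerouting of mass and the appeal to strict complementarity. The main saving is in Theorem \ref{maps}. For Theorem \ref{sparse} we keep the usual dimension count and remove the reduction that precedes it.

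Our contribution is this route, and its ingredients have clear precedents. The language of prices is that of Carlier and Ekeland \cite{CE}, and \eqref{lower} below is the usual weak duality bound. The functions $q_a$, $f$ and $m$ of Section \ref{prices} are used for algorithms by Altschuler and Boix-Adser\`a \cite[Section 3.2]{AB} and by W\"arns\"ater, Ringh and Karlsson \cite[Section 3.1]{WRK}, who quote the structure theory as known. Lemma \ref{balance} amounts to strong duality for the multi-marginal problem. We prove it by the classical nearest-point argument for Gordan's alternative, familiar from Chebyshev approximation \cite{Ch}. Lemma \ref{noties} is a finite counterpart of the observation from \cite{AC} just mentioned, and is also related to the unique decomposition of a vertex of a Minkowski sum \cite[Proposition 3.2]{WRK}.

Section \ref{results} states the results and Section \ref{proofs} proves them. Section \ref{comp} works through a small example in which strict complementarity fails.

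\section{Results}\label{results}

Throughout, $P_i$ is a probability measure with finite support $A_i\subset\R^d$, and $S_i=|A_i|$. A \emph{tuple} is an element $a=(a_1,\dots,a_N)$ of $A=A_1\times\dots\times A_N$. Its mean is $\bar a=\frac1N\sum_i a_i$, and $S=\{\bar a: a\in A\}$. Let $\Pi$ be the set of random tuples $\xi$ with $\xi_i\sim P_i$ for all $i$. We write $\mathcal L\bar\xi$ for the law of $\bar\xi$, and $T(P)$ for the image of a measure $P$ under a map $T$.

The following three results are due to \cite{ABM} and are numbered as they are there. The first concerns existence and location.

\begin{proposition}\label{exist}\leavevmode
\begin{enumerate}[i)]
\item The quantity $E|\bar\xi|^2$ attains its maximum over $\xi\in\Pi$.
\item For every maximizer $\xi$, the measure $\mathcal L\bar\xi$ is a barycenter.
\item Every barycenter is supported in $S$.
\end{enumerate}
\end{proposition}

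The second describes the transport out of an arbitrary barycenter.

\begin{theorem}\label{maps}
There are convex functions $\psi_1,\dots,\psi_N:\R^d\to\R$ such that, for every barycenter $\bar P$, each $\psi_i$ is differentiable at all points of $\supp(\bar P)$ and
\begin{enumerate}[i)]
\item $\nabla\psi_i(\bar P)=P_i$ for all $i$;
\item $E|X-\nabla\psi_i(X)|^2=W_2(\bar P,P_i)^2$ for all $i$, where $X\sim\bar P$;
\item $\frac1N\sum_i\nabla\psi_i(x)=x$ for all $x\in\supp(\bar P)$;
\item $\frac1N\sum_i\psi_i(x)=\frac12|x|^2$ for all $x\in\supp(\bar P)$.
\end{enumerate}
\end{theorem}

The proof also shows that $(X,\nabla\psi_i(X))$ is, in law, the only optimal coupling of $\bar P$ and $P_i$. The third result bounds the number of atoms needed.

\begin{theorem}\label{sparse}
Some barycenter has at most $\sum_{i=1}^N S_i-N+1$ support points.
\end{theorem}

\section{Proofs}\label{proofs}

\subsection{Prices and Existence of Barycenters}\label{prices}

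A \emph{price vector} is a list $u=(u_1,\dots,u_N)$ of functions $u_i:A_i\to\R$ with $\int u_i\,dP_i=0$. Price vectors form a Euclidean space $H$ of dimension $D=\sum_iS_i-N$. Given $u\in H$, define
\begin{equation}\label{defs}
f_i(x)=\min_{b\in A_i}\bigl(|x-b|^2+u_i(b)\bigr),\qquad
q_a(x)=\sum_{i=1}^N\bigl(|x-a_i|^2+u_i(a_i)\bigr).
\end{equation}
Let $m=m(u)=\min_{a\in A}q_a(\bar a)$, and let $M$ be the set of tuples attaining this minimum. Expanding the squares gives $q_a(x)=q_a(\bar a)+N|x-\bar a|^2$. Hence
\begin{equation}\label{key}
q_a(x)\ge m,\quad\text{with equality if and only if $a\in M$ and $x=\bar a$.}
\end{equation}
The entries of a tuple can be chosen independently, so $f:=\sum_if_i=\min_aq_a$. By \eqref{key}, the least value of $f$ is $m$, and it is taken exactly on the finite set $Z=\{\bar a:a\in M\}\subseteq S$.

For each tuple $a$, let $v_a\in H$ be the vector with $\langle v_a,g\rangle=\sum_ig_i(a_i)$ for all $g\in H$. A random tuple $\xi$ satisfies
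\begin{equation}\label{marg}
\xi\in\Pi\iff Ev_\xi=0.
\end{equation}
Indeed, $\langle Ev_\xi,g\rangle=\sum_iEg_i(\xi_i)$ vanishes if $\xi\in\Pi$. For the converse, take $g_i=\mathbf 1_{\{b\}}-P_i(\{b\})$ and all other components zero.

\begin{lemma}\label{balance}
The function $m$ attains its maximum on $H$. At any maximizer, some $\xi\in\Pi$ takes all its values in $M$.
\end{lemma}

\begin{proof}
Put $c_a=\sum_i|\bar a-a_i|^2$ and $C=\max_ac_a$, so that
\[
m(u)=\min_{a\in A}\bigl(c_a+\langle v_a,u\rangle\bigr)\le C+\sum_i\min u_i .
\]
Each $\min u_i$ is at most $0$. Thus $m(u)\ge0$ forces $u_i\ge-C$, and then $u_i(b)\le C/P_i(\{b\})$ because $u_i$ has mean zero. So $\{m\ge0\}$ is compact. It contains $0$, and therefore the continuous function $m$ has a maximizer.

At a maximizer $u$, let $h$ be the point of least norm in the convex hull of $\{v_a:a\in M\}$. For $a\in M$, moving from $h$ toward $v_a$ cannot decrease the norm, so $\langle v_a,h\rangle\ge|h|^2$. For small $\varepsilon>0$, the minimum defining $m(u+\varepsilon h)$ is still attained by a tuple of $M$, whence
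\[
m(u+\varepsilon h)\ge m(u)+\varepsilon|h|^2 .
\]
Therefore $h=0$. This means that $Ev_\xi=0$ for some random tuple $\xi$ with values in $M$, and \eqref{marg} gives $\xi\in\Pi$.
\end{proof}

From now on $u$ is a fixed maximizer of $m$.

\begin{proof}[Proof of Proposition \ref{exist}]
Let $P\in\mathcal P^2(\R^d)$. If $X\sim P$ and $Y\sim P_i$, then $Eu_i(Y)=0$, so
\begin{equation}\label{pair}
E|X-Y|^2=E\bigl[|X-Y|^2+u_i(Y)\bigr]\ge Ef_i(X).
\end{equation}
Taking the infimum over such pairs and summing over $i$ gives
\begin{equation}\label{lower}
F(P)\ge\int f\,dP\ge m .
\end{equation}
In the other direction, every $\xi\in\Pi$ satisfies
\begin{equation}\label{upper}
F(\mathcal L\bar\xi)\le\sum_iE|\bar\xi-\xi_i|^2=Eq_\xi(\bar\xi).
\end{equation}
The right side is at least $m$, and equals $m$ exactly when $\xi\in M$ almost surely. Lemma \ref{balance} provides such a $\xi$. Hence $\min F=m$, and $\mathcal L\bar\xi$ is a barycenter for every $\xi\in\Pi$ with values in $M$. By \eqref{lower}, every barycenter is supported in $Z$, which proves \emph{iii)}.

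The middle term of \eqref{upper} equals $\sum_i\int|b|^2\,dP_i(b)-NE|\bar\xi|^2$. So the maximizers of $E|\bar\xi|^2$ are exactly the $\xi\in\Pi$ that lie in $M$ almost surely. This proves \emph{i)} and \emph{ii)}.
\end{proof}

\subsection{Absence of Ties and Optimal Transport}

The next lemma uses only \eqref{key}, so it holds for any price vector.

\begin{lemma}\label{noties}
If $a\in M$, then $b=a_i$ is the only minimizer in the definition of $f_i(\bar a)$.
\end{lemma}

\begin{proof}
Suppose that $b\in A_i$ satisfies $|\bar a-b|^2+u_i(b)\le|\bar a-a_i|^2+u_i(a_i)$. Replacing $a_i$ by $b$ gives a tuple $a'$ with $q_{a'}(\bar a)\le q_a(\bar a)=m$. By \eqref{key}, the tuples $a'$ and $a$ have the same mean, so $b=a_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maps}]
Define the finite convex functions
\[
\psi_i(x)=\frac{|x|^2-f_i(x)}2+\frac m{2N}
=\max_{b\in A_i}\Bigl(\langle x,b\rangle-\frac{|b|^2+u_i(b)}2\Bigr)+\frac m{2N}.
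\]
Let $\bar P$ be a barycenter and $x\in\supp(\bar P)$. Then $x\in Z$, so $f(x)=m$, which is \emph{iv)}. Write $x=\bar a$ with $a\in M$. By Lemma \ref{noties}, only $b=a_i$ attains the maximum at $x$, and the same is true near $x$ because $A_i$ is finite. Thus $\psi_i$ is affine near $x$ and $\nabla\psi_i(x)=a_i$. Averaging over $i$ gives \emph{iii)}.

The couplings of $\bar P$ and $P_i$ form a compact set of finite matrices, so an optimal one exists. Let $(X,Y)$ be any optimal coupling. Since $F(\bar P)=m$, equality holds in \eqref{lower}, and hence in \eqref{pair} for each $i$. So $Y$ almost surely attains the minimum defining $f_i(X)$. By Lemma \ref{noties} this means $Y=\nabla\psi_i(X)$, which proves \emph{i)} and \emph{ii)}.
\end{proof}

\subsection{Sparsity}

What remains is Carath\'eodory's argument in the $D$-dimensional space $H$.

\begin{proof}[Proof of Theorem \ref{sparse}]
Among the $\xi\in\Pi$ with values in $M$, choose one whose law $w$ has the smallest support $B$. If $|B|>D+1$, the $D+1$ linear equations
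\[
\sum_{a\in B}\lambda_av_a=0,\qquad\sum_{a\in B}\lambda_a=0
\]
have a nonzero solution $\lambda$. Put $t=\min\{w_a/\lambda_a:\lambda_a>0\}$. Then $w-t\lambda$ is a probability vector on a proper subset of $B$. By \eqref{marg} it is again the law of an element of $\Pi$, a contradiction. So the barycenter $\mathcal L\bar\xi$ has at most $|B|\le D+1=\sum_iS_i-N+1$ support points.
\end{proof}

\section{A Computation}\label{comp}

A small example shows the argument working with prices that are not strictly complementary. Let $P_1=P_2$ be uniform on $\{-1,1\}\subset\R$, so that $P_1$ is the only barycenter. Price vectors have the form $u_1(b)=sb$, $u_2(b)=tb$, and
\[
m(u)=\min\bigl\{-|s+t|,\;2-|s-t|\bigr\}.
\]
The maximum is $0$, attained when $t=-s$ and $|s|\le1$. For $s=1$ and $t=-1$ we get
\[
M=\{(-1,-1),\,(-1,1),\,(1,1)\},\qquad Z=\{-1,0,1\}.
\]
The tuple $(-1,1)$ lies in $M$, but no optimal coupling uses it, so strict complementarity fails. The potentials are
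\[
\psi_1(x)=\bigl|x-\tfrac12\bigr|-\tfrac12,\qquad
\psi_2(x)=\bigl|x+\tfrac12\bigr|-\tfrac12 .
\]
Their kinks avoid $Z$, as Lemma \ref{noties} requires. Their average equals $x^2/2$ on $Z$, and both derivatives fix the points $\pm1$.

\end{document}
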